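# Rounding Routed Spanning Trees: Bounded Degree Steiner Tree with Cost Ratio Two and Degree Violation Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the effect of Steiner vertices on degree bounded network design. A *routed spanning tree* is a spanning tree on the terminals whose edges are realized by paths of the input graph. We show that a fractional routed spanning tree with bounded vertex loads can be rounded to a Steiner tree with no increase in cost and with degree violation one. This is the guarantee known for ordinary spanning trees, although a path may now appear in arbitrarily many load constraints. The main consequences are the following:

- There is a polynomial time algorithm for the MINIMUM BOUNDED-DEGREE STEINER TREE problem with cost at most twice the value of the cut relaxation and degree violation at most 2. The previous violation at this cost was 3, due to Lau and Singh. Both guarantees match the integrality gap of the relaxation.

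- If every Steiner vertex has degree bound at most 2, then cost at most OPT and degree violation at most 1 can be achieved in polynomial time.

The algorithm adds one step to the iterative relaxation method: a Steiner vertex is made a terminal as soon as its load reaches one. The method extends to a uniform connectivity requirement $r$ among the terminals, with cost ratio 2 and violation $r+1$, when edges may be bought repeatedly and all degree bounds are at least $r$.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.2.2 [Discrete Mathematics]: Graph Theory.

**General Terms:** Algorithms, Theory.

**Keywords:** Steiner Trees, Bounded Degree, Iterative Relaxation, Integrality Gap, Splitting-Off.

## 1. INTRODUCTION

Degree bounds limit the work that a network may ask of a single node. For spanning trees their price is known exactly: Singh and Lau [19] find a tree of at most the optimal cost that exceeds each bound by at most one. Less is known when the network also contains Steiner vertices, which may be used but need not be reached.

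In the MINIMUM BOUNDED-DEGREE STEINER TREE problem, the input is an undirected graph $G=(V,E)$, edge costs $c_e\ge 0$, a set $R\subseteq V$ of $k\ge2$ terminals, and a positive integer $B_v$ for each vertex $v$. A *Steiner tree* is a tree of $G$ that contains $R$. We write OPT for the least cost of a Steiner tree $T$ with $\deg_T(v)\le B_v$ for all $v$. Lau and Singh [14] round the cut relaxation of this problem at twice its cost, with degree violation 3. The known integrality gap for the degrees is only 2.

Both losses in [14] are incurred during the rounding. We ask whether Steiner vertices make rounding any harder at all. To isolate the question, take a fractional spanning tree on the terminals whose edges are paths of $G$. Define the *load* of a vertex as the total weight of the paths containing it. Given positive integers $D_v$, the *path relaxation* asks for a cheapest such fractional tree with load at most $D_v$ at each terminal and at most $D_v-1$ at each Steiner vertex. The offset reflects that a single path gives degree one to its ends and degree two to its interior vertices. When $R=V$ this is the usual relaxation for bounded degree spanning trees.

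Rounding paths under capacities is normally expensive. For example, congestion minimization has no constant factor approximation under standard complexity assumptions [1]. Our first result is that here the paths cost nothing.

**THEOREM 1.1.** *There is a polynomial time algorithm which, whenever the path relaxation is feasible, returns a Steiner tree $T$ of cost at most the value of the path relaxation, with $\deg_T(v)\le D_v+1$ for all $v$.*

The tree is assembled from pieces of the fractional paths, and need not contain any of them whole. Theorem 1.1 closes the gap left in [14] for Steiner trees.

**THEOREM 1.2.** *There is a polynomial time algorithm which, whenever the cut relaxation is feasible, returns a Steiner tree $T$ of cost at most $2-2/k$ times the value of the cut relaxation, with $\deg_T(v)\le B_v+2$ for all $v$. In particular the cost is at most $2\,\mathrm{OPT}$.*

Neither guarantee can be improved with respect to the cut relaxation, even if the other is given up entirely. The examples are at the end of Section 3.

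Compared with an integral optimum, losses beyond those for spanning trees are needed only where Steiner vertices can branch. Call a connected component of $G-R$ *branching* if it has a vertex with $B_v\ge3$. Let $N$ be the set of vertices that belong to, or have a neighbor in, a branching component.

**THEOREM 1.3.** *There is a polynomial time algorithm which, on every feasible instance, returns a Steiner tree of cost at most $2\,\mathrm{OPT}$, with degree violation at most 2 on $N$ and at most 1 outside $N$. If $B_v\le2$ for every Steiner vertex, then $N$ is empty and the cost is at most $\mathrm{OPT}$.*

The second statement contains the theorem of [19], and is best possible unless P = NP. Violation zero would decide the Hamiltonian path problem. If Steiner vertices may have bound 3, then cost OPT is NP-hard to achieve with any violation, since the Steiner tree problem is NP-hard in graphs of maximum degree three.

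The method also applies to higher connectivity.

**THEOREM 1.4.** *Suppose that every two terminals require $r$ edge-disjoint paths, that each edge may be bought any number of times, and that $B_v\ge r$ for all $v$. There is a polynomial time algorithm which, on every feasible instance, returns such a network of cost at most twice the optimum, with degree violation at most $r+1$.*

The best previous degree guarantee at this cost is $\min\{B_v+3r,\,2B_v+2\}$ [15], which holds for general Steiner networks.

### 1.1 Techniques

The iterative relaxation method [13, 19] finds, in a basic solution, a vertex with so few incident variables that its constraint can be discarded. The counting argument behind it needs each variable to appear in at most two degree constraints. A path appears in the constraint of every vertex it visits, so the argument does not apply to the path relaxation.

Our main observation is that the constraints of Steiner vertices never have to be counted. If a Steiner vertex $v$ has load at least one, we cut all paths at $v$ and declare $v$ a terminal. We call this *promoting* $v$. The pieces support a fractional spanning tree on the larger terminal set, at no greater cost. The load of $v$ rises by exactly one, which is the offset in the relaxation, and no other load rises.

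If no vertex can be promoted, then every Steiner vertex in use has load strictly between zero and one. Its bound is an integer, so its constraint is slack. The current solution is then a basic solution of an ordinary bounded degree spanning tree relaxation, and a degree constraint can be discarded as in [19]. Discarding it may push further loads up to one, so the two steps are interleaved.

No variable is ever rounded up. In Theorem 1.2, the factor two and one of the two units of violation are spent at the start, in passing from the cut relaxation to the path relaxation.

### 1.2 Related Work

Fürer and Raghavachari [6] achieve violation 1 for Steiner trees without costs. With costs, Goemans [7] obtained violation 2 for spanning trees, and Singh and Lau [19] obtained violation 1. Our Lemma 2.4 is their counting lemma, once the slack constraints are set aside. Its proof follows the short counts in [2, 11].

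For Steiner networks, Lau, Naor, Salavatipour and Singh [13] extended Jain's iterative rounding [10] to get cost ratio 2 and degrees $2B_v+3$. Louis and Vishnoi [17] improved the degrees to $2B_v+2$. The additive bounds of Lau and Singh [14] were simplified, and improved for higher connectivity, by Lau and Zhou [15]. Both papers give violation 3 for Steiner trees and forests, and this is still the bound used in recent work on bounded degree subset TSP [5, 16]. Kumar and Swamy [12] obtain additive guarantees for highly connected spanning subgraphs by relaxing the connectivity. Without degree bounds, cost ratios below 2 are known for Steiner trees [3]; they are not relative to the cut relaxation.

Splitting off Steiner vertices to turn a cut solution into a fractional tree on the terminals goes back to Goemans and Bertsimas [8]. We only add a count of the loads. Promotion has two static precursors. A closed walk that visits a vertex $j$ times contains a spanning tree in which that vertex has degree at most $j+1$ [9, 16]. Also, Friggstad and Mousavi [5] use that Steiner vertices of large fractional degree are well connected in their relaxation. To our knowledge, the use of a growing terminal set to keep the constraints of Steiner vertices slack is new.

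## 2. ROUNDING ROUTED SPANNING TREES

### 2.1 Background

All paths are simple and have at least one edge. A family of paths may contain several copies of the same path. For $R\subseteq U\subseteq V$, a *$U$-path* is a path with both ends in $U$ and no interior vertex in $U$.

Let $\mathcal P$ be a family of paths with both ends in $U$. We regard $\mathcal P$ as the edge set of a multigraph on $U$. For $S\subseteq U$, let $\mathcal P[S]$ be the set of paths with both ends in $S$. Let $\delta_{\mathcal P}(v)$ be the set of paths with an end at $v$. For $\mathcal Q\subseteq\mathcal P$ we write $z(\mathcal Q)=\sum_{P\in\mathcal Q}z_P$, and $\chi_{\mathcal Q}$ for the characteristic vector of $\mathcal Q$.

A vector $z\in\mathbb R^{\mathcal P}_{\ge0}$ is a *fractional tree on $U$* if it satisfies the *set constraints*

$$z(\mathcal P)=|U|-1,\qquad z(\mathcal P[S])\le |S|-1\quad\text{for all }\emptyset\ne S\subseteq U .$$

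By Edmonds' theorem [4], these vectors are exactly the convex combinations of spanning trees of the multigraph $(U,\mathcal P)$. The cost of $z$ and the load of a vertex $v$ are

$$c(z)=\sum_{P\in\mathcal P}c(P)\,z_P,\qquad \ell_z(v)=\sum_{P\in\mathcal P:\ v\in V(P)}z_P .$$

For a family $\mathcal P$ of $U$-paths and a set $W\subseteq U$, consider the following linear program.

$$
\begin{array}{lll}
\mathrm{LP}(U,\mathcal P,W)\qquad & \text{minimize} & c(z)\\
& \text{subject to} & z\text{ is a fractional tree on }U\\
& & \ell_z(v)\le D_v\qquad\quad\ \forall\,v\in W\\
& & \ell_z(v)\le D_v-1\quad\ \ \forall\,v\in V\setminus U
\end{array}
$$

For $v\in U$ we have $\ell_z(v)=z(\delta_{\mathcal P}(v))$. The path relaxation is the case in which $U=W=R$ and $\mathcal P$ consists of all $R$-paths.

**LEMMA 2.1.** *For any rational load bounds, one can decide in polynomial time whether the path relaxation is feasible, and if so find an optimal solution with support of polynomial size.*

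PROOF. Use a vector $y$ in the spanning tree polytope of the complete graph on $R$. For each pair $\{a,b\}\subseteq R$, use an $a$–$b$ flow of value $y_{ab}$ in $G-(R\setminus\{a,b\})$ that does not enter $a$ or leave $b$. Define the load of a terminal $a$ as $\sum_b y_{ab}$, and the load of a Steiner vertex as its total inflow. Minimize the total cost of the flows subject to the load bounds.

This linear program has polynomially many variables and a polynomial time separation oracle. Every solution of the path relaxation gives a solution of it with the same cost. Conversely, decomposing the flows into paths and discarding cycles increases neither the cost nor any load. □

We also need the standard description of the tight set constraints.

**LEMMA 2.2** ([7, 19]). *Let $z$ be a fractional tree on $U$ with $z_P>0$ for all $P\in\mathcal P$. Then $\mathcal P$ has a partition into* blocks *such that*

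1. *$z(\mathcal Q)$ is an integer for every block $\mathcal Q$;*
2. *for every tight set $S$, the vector $\chi_{\mathcal P[S]}$ lies in the span of the characteristic vectors of the blocks.*

Indeed, the uncrossing argument of [7, 19] gives a laminar family $\mathcal L$ of tight sets, with $U\in\mathcal L$, whose vectors span those of all tight sets. Group the paths according to the smallest member of $\mathcal L$ that contains both ends. The weight of the group of $S$ is $z(\mathcal P[S])$ minus the corresponding terms for the children of $S$, and so is an integer.

### 2.2 Iterative Algorithm

The algorithm is shown in Figure 1. If $v$ is an interior vertex of $P$, the *halves* of $P$ at $v$ are the two subpaths from $v$ to the ends of $P$. Step 2b is the new step.

> **Rounding a Routed Spanning Tree**
>
> 1. Set $U\leftarrow R$ and $W\leftarrow R$. Let $\mathcal P$ be the support of an optimal solution of the path relaxation.
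> 2. Repeat:
>
>    (a) *Solving.* Compute a basic optimal solution $z$ of $\mathrm{LP}(U,\mathcal P,W)$. Delete from $\mathcal P$ all paths with $z_P=0$.
>
>    (b) *Promoting a vertex.* If some $v\notin U$ has $\ell_z(v)\ge1$, replace every path through $v$ by its two halves at $v$, and add $v$ to both $U$ and $W$.
>
>    (c) *Discarding a constraint.* Otherwise, if some $v\in W$ has $|\delta_{\mathcal P}(v)|\le D_v+1$, remove $v$ from $W$.
>
>    (d) *Stopping.* Otherwise, return the union of the paths in $\mathcal P$.

**Figure 1: The algorithm of Theorem 1.1.**

The analysis rests on two lemmas. The first says that promotion is free.

**LEMMA 2.3.** *Let $z$ be a fractional tree on $U$ over a family $\mathcal P$ of $U$-paths, and let $v\notin U$ have $\ell_z(v)\ge1$. Let $\mathcal P'$ be obtained by replacing every path through $v$ by its halves at $v$. Then there is a fractional tree $z'$ on $U\cup\{v\}$ over $\mathcal P'$ such that*

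1. *$c(z')\le c(z)$;*
2. *$\ell_{z'}(v)=\ell_z(v)+1$, and $\ell_{z'}(u)\le\ell_z(u)$ for all $u\neq v$;*
3. *each half of a path $P$ has weight at most $z_P$, and the paths avoiding $v$ keep their weights.*

The second says that the algorithm stops only when it has found a tree.

**LEMMA 2.4.** *Let $z$ be a basic solution of $\mathrm{LP}(U,\mathcal P,W)$ with $z_P>0$ for all $P\in\mathcal P$ and $\ell_z(v)<1$ for all $v\notin U$. Then one of the following holds.*

1. *Some $v\in W$ has $|\delta_{\mathcal P}(v)|\le D_v+1$.*
2. *$W=\emptyset$ and $z$ is integral.*

We first derive the theorem, and then prove the lemmas in Sections 2.3 and 2.4.

PROOF OF THEOREM 1.1. We claim that the following hold at the start of every iteration.

- (i) Every member of $\mathcal P$ is a $U$-path.
- (ii) $\mathrm{LP}(U,\mathcal P,W)$ is feasible, with value at most that of the path relaxation.
- (iii) Every $u\in U\setminus W$ has $|\delta_{\mathcal P}(u)|\le D_u+1$.

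They hold initially, and Steps 2a and 2c preserve them. Consider Step 2b, applied to $v$. The halves are $(U\cup\{v\})$-paths, which gives (i). Since $\ell_z(v)\le D_v-1$, the vector $z'$ of Lemma 2.3 has $\ell_{z'}(v)\le D_v$. Its cost and its other loads are at most those of $z$, which gives (ii). Finally, if a path has an end $u\in U$, then exactly one of its halves has the end $u$. So $|\delta_{\mathcal P}(u)|$ does not change, which gives (iii).

Each vertex enters $U$ at most once and leaves $W$ at most once, so there are at most $2|V|+1$ iterations. The members of $\mathcal P$ that descend from one initial path are edge-disjoint subpaths of it, so $|\mathcal P|$ stays polynomial. With Lemma 2.1 and separation over the spanning tree polytope, the running time is polynomial.

The vector $z$ remains basic when its zero coordinates are deleted. Hence, when the algorithm stops, Lemma 2.4 shows that $W=\emptyset$ and that $z$ is integral. So $\mathcal P$ is a spanning tree on $U$, and each of its paths has weight one. Every vertex outside $U$ has load less than one, and therefore lies on no path. By (i), every path is then a single edge.

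The output is thus a tree of $G$ with vertex set $U\supseteq R$. Its cost is $c(z)$, which is bounded by (ii), and its degrees are bounded by (iii). □

### 2.3 Promoting a Vertex

We first show that a path gains nothing by passing through a terminal. In the next claim the paths have their ends in $U$, but need not be $U$-paths.

**CLAIM 2.5.** *Let $z$ be a fractional tree on $U$, and let $P$ be a path with an interior vertex $v\in U$. Then the weight $z_P$ can be removed from $P$ and divided between the two halves of $P$ at $v$, so that the result is a fractional tree on $U$. This leaves the load of $v$ unchanged, and increases neither the cost nor any load.*

PROOF. Let $a$ and $b$ be the ends of $P$. Write $z$ as a convex combination of spanning trees on $U$, and consider a tree that uses $P$. Deleting $P$ leaves two components, one containing $a$ and the other containing $b$. If $v$ is in the component of $a$, replace $P$ by its half from $v$ to $b$. Otherwise replace $P$ by its half from $a$ to $v$. In both cases we obtain a spanning tree on $U$.

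The same convex combination of the new trees is the required vector. The statements on cost and loads hold because each half is a subpath of $P$ that contains $v$. □

PROOF OF LEMMA 2.3. As $\ell_z(v)\ge1$, we can choose numbers $0\le y_P\le z_P$, for the paths $P$ through $v$, with $\sum_Py_P=1$. Define $\hat z$ by lowering the weight of each such $P$ to $z_P-y_P$ and giving weight $y_P$ to *each* of its halves. The cost is unchanged. The load of $v$ rises by one, and all other loads are unchanged.

We check that $\hat z$ is a fractional tree on $U\cup\{v\}$.

- The total weight is $(|U|-1)+\sum_P y_P=|U|$.
- The weight inside a set $S\subseteq U$ has not increased, and the weight inside $\{v\}$ is zero.
- Consider $S\cup\{v\}$ with $\emptyset\ne S\subseteq U$. A path $P$ through $v$ contributes, together with its halves, $z_P+y_P$ if both its ends are in $S$. It contributes $y_P$ if exactly one end is in $S$, and nothing otherwise. So the weight inside $S\cup\{v\}$ is at most
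$$z(\mathcal P[S])+\sum_Py_P\ \le\ (|S|-1)+1\ =\ |S\cup\{v\}|-1 .$$

Now apply Claim 2.5, on the set $U\cup\{v\}$, to each path that still passes through $v$. The resulting vector $z'$ is supported on $\mathcal P'$ and satisfies the first two statements. Each half of $P$ has weight at most $y_P+(z_P-y_P)=z_P$, which gives the third. □

### 2.4 A Counting Argument

PROOF OF LEMMA 2.4. Suppose the constraint of some $v\notin U$ is tight. Then $\ell_z(v)$ is an integer less than one, so it is zero. Since all weights are positive, $v$ lies on no path, and the row of this constraint is the zero vector. Hence the constraints of vertices outside $U$ play no part in determining $z$.

Let $\mathcal F$ be the set of paths of non-integral weight. For $P\in\mathcal F$ let $q_P\in(0,1)$ be the fractional part of $z_P$. (Here $q_P=z_P$; the notation is reused in Section 4.) Restrict all rows to the coordinates in $\mathcal F$. Since $z$ is basic, the restricted rows of the tight set constraints and of the vertices in $W$ span $\mathbb R^{\mathcal F}$.

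Let $m$ be the number of blocks of Lemma 2.2 that meet $\mathcal F$. Then $\mathbb R^{\mathcal F}$ is spanned by the $m$ vectors $\chi_{\mathcal Q\cap\mathcal F}$ of these blocks and the $|W|$ vectors $\chi_{\delta_{\mathcal P}(v)\cap\mathcal F}$, $v\in W$. In each of the $m$ blocks, the fractional parts add up to a positive integer. Therefore $m\le\sum_{P\in\mathcal F}q_P$, and

$$\sum_{P\in\mathcal F}(1-q_P)\ \le\ |\mathcal F|-m\ \le\ |W|. \tag{1}$$

If $W=\emptyset$, then (1) forces $\mathcal F=\emptyset$, which is the second outcome.

Now let $W\neq\emptyset$, and suppose that the first outcome fails. Since $\lceil z_P\rceil=1$ for all $P$, every $v\in W$ satisfies

$$\sum_{P\in\delta_{\mathcal P}(v)\cap\mathcal F}(1-q_P)\ =\sum_{P\in\delta_{\mathcal P}(v)}\lceil z_P\rceil-\ell_z(v)\ \ge\ (D_v+2)-D_v\ =\ 2. \tag{2}$$

Sum (2) over $W$. Each path has two ends, so by (1),

$$2|W|\ \le\ \sum_{v\in W}\ \sum_{P\in\delta_{\mathcal P}(v)\cap\mathcal F}(1-q_P)\ \le\ 2\sum_{P\in\mathcal F}(1-q_P)\ \le\ 2|W| .$$

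Equality holds throughout, with two consequences. First, $|\mathcal F|=m+|W|$, so the $m+|W|$ spanning vectors are linearly independent. Second, every path of $\mathcal F$ has both ends in $W$. But then

$$\sum_{v\in W}\chi_{\delta_{\mathcal P}(v)\cap\mathcal F}\ =\ 2\chi_{\mathcal F}\ =\ 2\sum_{\mathcal Q}\chi_{\mathcal Q\cap\mathcal F},$$

where the last sum is over the $m$ blocks. This is a linear dependence, a contradiction. □

## 3. MINIMUM BOUNDED DEGREE STEINER TREE

We now prove Theorems 1.2 and 1.3. In each case it suffices to choose the bounds $D_v$ and show that the path relaxation has a cheap solution. The algorithm does not have to construct that solution, since it solves the path relaxation directly.

### 3.1 From Cuts to Paths

Let $\delta(S)$ be the set of edges of $G$ with exactly one end in $S$. The *cut relaxation*, as used in [14], is

$$
\begin{array}{lll}
\text{minimize} & c(x)=\sum_{e\in E}c_ex_e\\
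\text{subject to} & x(\delta(S))\ge1 & \forall\,S\subseteq V\text{ with }\emptyset\ne S\cap R\ne R\\
& x(\delta(v))\le B_v & \forall\,v\in V\\
& x_e\ge0 & \forall\,e\in E.
\end{array}
$$

We use the splitting-off theorem of Lovász.

**THEOREM 3.1** ([18]). *Let $H$ be a loopless multigraph in which all degrees are even, and let $s$ be a vertex. The edges at $s$ can be paired so that the following operation preserves the edge-connectivity between every two other vertices: replace each pair $us,sw$ by an edge $uw$, and delete $s$ and all loops.*

**LEMMA 3.2.** *Let $x\ge0$ be rational, with $x(\delta(S))\ge1$ whenever $\emptyset\ne S\cap R\ne R$. Then there is a fractional tree $z$ on $R$, over $R$-paths, such that*

$$c(z)\le(2-2/k)\,c(x),\qquad \ell_z(v)\le x(\delta(v))+1\ \ (v\in R),\qquad \ell_z(v)\le x(\delta(v))\ \ (v\notin R).$$

PROOF. Choose a positive integer $M$ with $Mx$ integral. Build a multigraph $H$ with $2Mx_e$ copies of each edge $e$. For each terminal $t$, add a new vertex $t'$ joined to $t$ by $2M$ parallel edges. All degrees of $H$ are even. A cut separating $a'$ from $b'$ separates $a'$ from $a$, or $a$ from $b$, or $b$ from $b'$. So it has at least $2M$ edges.

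Apply Theorem 3.1 to each vertex of $V$ in turn; the degrees stay even. We obtain a $2M$-edge-connected multigraph $H'$ on the $k$ new vertices. No degree has increased, so $H'$ is $2M$-regular and has $kM$ edges. A nonempty proper subset $S$ of its vertices induces at most

$$\tfrac12\,(2M|S|-2M)=M(|S|-1)$$

edges.

The edges of $H'$ correspond to edge-disjoint trails of $H$ with all interior vertices in $V$. The trail of an edge $a'b'$ contains an $a$–$b$ path of $G$. Choose one such path for each edge of $H'$, and give it weight $(k-1)/(kM)$. By the two edge counts above, this is a fractional tree on $R$.

An edge $e$ lies on at most $2Mx_e$ of the paths, so the cost is at most $(2-2/k)\,c(x)$. A trail that contains $v\in V$ uses at least two edges of $H$ at $v$. Hence

$$\ell_z(v)\le \frac{\deg_H(v)}{2M}.$$

The right side equals $x(\delta(v))+1$ for a terminal and $x(\delta(v))$ for a Steiner vertex.

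Some of the paths may pass through terminals. As long as such a path has positive weight, apply Claim 2.5 to a longest one. Its weight moves to strictly shorter paths, so the process ends. Neither the cost nor any load increases. □

PROOF OF THEOREM 1.2. Set $D_v=B_v+1$ for all $v$. Apply Lemma 3.2 to a basic optimal solution $x$ of the cut relaxation. The loads are at most $D_v$ at terminals and at most $D_v-1$ at Steiner vertices. So the path relaxation is feasible, with value at most $(2-2/k)\,c(x)$. Theorem 1.1 gives a Steiner tree of at most this cost, with degrees at most $B_v+2$. □

### 3.2 From Trees to Paths

PROOF OF THEOREM 1.3. Set $D_v=B_v+1$ for $v\in N$, and $D_v=B_v$ otherwise. Let $T^*$ be an optimal tree whose leaves are all terminals, rooted at a terminal. Cutting $T^*$ at the terminals divides its edges into *full components*. These are subtrees whose leaves are terminals and whose other vertices are Steiner vertices.

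In a full component $K$, let $t_0$ be the leaf closest to the root. List the leaves as $t_0,t_1,\dots,t_j$ in the order of a depth-first search of $K$ from $t_0$. Give weight one to the path of $K$ from $t_{i-1}$ to $t_i$, for $i=1,\dots,j$. Over all full components, these $R$-paths form a spanning tree on $R$.

If $K$ is a path, then its edges are used once, and it adds one to the load of each of its vertices. Otherwise $K$ has a Steiner vertex of degree at least three, and so all vertices of $K$ are in $N$. In this case each edge of $K$ is used at most twice. So $K$ adds at most $\deg_K(v)$ to the load of a Steiner vertex $v$. It adds one to the load of $t_0$, and at most two to the load of every other leaf.

We check the load constraints.

- A Steiner vertex of a full component that is a path has $B_v\ge2$, and load $1\le D_v-1$.
- Any other Steiner vertex of $T^*$ is in $N$, and has load at most $B_v=D_v-1$.
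- A terminal $v$ lies in $\deg_{T^*}(v)$ full components, and is the leaf $t_0$ in all but at most one of them. So its load is at most $B_v+1$ if $v\in N$, and at most $B_v$ otherwise.

Thus the path relaxation has value at most $2\,\mathrm{OPT}$. If $N=\emptyset$, then every full component is a path, and the value is at most $\mathrm{OPT}$. Now apply Theorem 1.1. □

**Integrality Gap Examples.** Both gaps of the cut relaxation are known (see [13, 14]). We include examples for completeness.

For the cost, take a cycle on $k\ge3$ terminals with unit costs and $B_v=2$. The vector $x\equiv\frac12$ is feasible and costs $k/2$, while every Steiner tree costs $k-1$. The ratio is $2-2/k$.

For the degrees, we use a graph of Zamfirescu [20]. Start with $K_4$, and replace three of its vertices by copies of the Petersen graph minus a vertex. In each copy, attach the three edges of the replaced vertex to the three vertices of degree two. The result is cubic and 3-edge-connected. So, with all vertices terminals, $x\equiv\frac13$ is feasible for $B_v=1$.

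This graph has no Hamiltonian path. Some copy would contain neither end of such a path. The path would cross the three-edge boundary of that copy exactly twice, and so traverse the copy in one piece. This would give a Hamiltonian cycle of the Petersen graph, which has none. Hence every Steiner tree has a vertex of degree $3=B_v+2$. Attaching $B-1$ pendant terminals to every vertex gives the same gap for any uniform bound $B$.

## 4. UNIFORM CONNECTIVITY REQUIREMENTS

In this section we prove Theorem 1.4. Call $z$ a *fractional $r$-tree* on $U$ if $z/r$ is a fractional tree on $U$. Set $D_v=B_v+r$.

### 4.1 Algorithm

Each path now has an upper bound $u_P$, initially infinite. The linear program minimizes $c(z)$ over fractional $r$-trees on $U$, subject to

$$\ell_z(v)\le D_v\ \ (v\in W),\qquad \ell_z(v)\le B_v\ \ (v\notin U),\qquad z_P\le u_P\ \ (P\in\mathcal P).$$

The initial program has $U=W=R$ and all $R$-paths. After division by $r$ it is solved by Lemma 2.1. We then run the algorithm of Figure 1 with the following changes.

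- At the end of Step 2a, set $u_P\leftarrow\lceil z_P\rceil$ for all $P$.
- In Step 2b, promote $v$ when $\ell_z(v)\ge r$. Both halves of $P$ inherit the bound $u_P$.
- In Step 2c, remove $v$ from $W$ when $\sum_{P\in\delta_{\mathcal P}(v)}u_P\le D_v+1$.
- In Step 2d, return the multigraph formed by $z_P$ copies of each path $P$.

### 4.2 Analysis

PROOF OF THEOREM 1.4. Let $x_e$ be the multiplicity of $e$ in an optimal network. Apply Lemma 3.2 to $x/r$, and multiply the result by $r$. This shows that the initial program is feasible, with value at most $2c(x)$.

Lemma 2.3, applied to $z/r$, shows that a promotion keeps the program feasible and does not increase its value. The load of $v$ rises by $r$, to at most $D_v$, and the third statement of the lemma takes care of the bounds $u_P$. For a vertex $v\in U$, the sum $\sum_{P\in\delta_{\mathcal P}(v)}u_P$ never increases. So it is at most $D_v+1$ from the time $v$ leaves $W$. The running time is bounded as in Section 2.2.

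Suppose that the algorithm stops. Every $v\notin U$ has $\ell_z(v)<r\le B_v$, so its constraint is slack. The bounds $u_P$ are integral or infinite, so none is tight at a path of non-integral weight. The blocks of Lemma 2.2 for $z/r$ have integral $z$-weight. Therefore (1) holds exactly as in Section 2.4. Since Step 2c does not apply, every $v\in W$ has $\sum_{P\in\delta_{\mathcal P}(v)}\lceil z_P\rceil\ge D_v+2$, which gives (2). The rest of that argument is unchanged, and shows that $W=\emptyset$ and that $z$ is integral.

For $\emptyset\ne S\subsetneq U$, the paths with exactly one end in $S$ have total weight

$$r(|U|-1)-z(\mathcal P[S])-z(\mathcal P[U\setminus S])\ \ge\ r .$$

So every cut that separates two terminals contains at least $r$ edges of the output. The cost of the output is $c(z)\le2c(x)$. A vertex $v\in U$ has degree $z(\delta_{\mathcal P}(v))\le D_v+1=B_v+r+1$. A vertex $v\notin U$ has degree $2\ell_z(v)<2r\le B_v+r$. □

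## Concluding Remarks

The guarantee of cost ratio 2 and violation 3 in [14] holds for Steiner forests, and our improvement is proved only for Steiner trees. Promotion needs a full unit of load from a single tree. In a forest, a vertex may collect that unit from several trees, and we do not know how to promote it. We also do not know whether violation 1 is achievable at constant cost ratio when Steiner vertices may branch. By the second example of Section 3, this would need a relaxation stronger than the cut relaxation.
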